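# Multilevel preconditioning for exponential kernels: a sharp cubic law for the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the level-wise block-diagonal preconditioner that Dahlke, Fornasier, Friedrich and Raasch propose for sparse optimization with integral operators on disjoint domains. We treat truncated Laplace and Fourier transforms in one dimension, discretized by those translates of a compactly supported wavelet which fit into the interval. The restricted isometry property fails already for three columns, whatever the number of vanishing moments. However, the obstruction is confined to the indices near the two endpoints and the midpoint. To obtain order $L\ge3$ with constant $\gamma<1$, it is necessary and sufficient, up to constant factors, to discard $(L/\gamma)^3$ preconditioned columns per level. For the Laplace kernel and orthonormal wavelets, we also show that this gain does not extend to quadratic perturbations with a positive kernel: the size of perturbation compatible with the contraction property tends to zero superexponentially in the number of wavelets per level.

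**MSC 2010:** 65F08, 65T60, 65R30, 42C05, 47J06.

**Key Words:** Multilevel preconditioning, restricted isometry property, wavelets, severely ill-posed problems, discrete orthogonal polynomials.

## 1 Introduction

The purpose of this paper is to determine the restricted isometry constants of matrices of the form

$$H:=D^{-1/2}GD^{-1/2},\qquad G_{\mu,\nu}:=\langle\mathcal A\psi_\nu,\mathcal A\psi_\mu\rangle,\quad \mu,\nu\in\mathcal J. \tag{1}$$

Here $\mathcal A$ is an integral operator with an exponential kernel, $\{\psi_\mu\}$ is a wavelet system, and $D$ retains the entries of $G$ whose two indices have the same level. The restricted isometry property of order $L$ with constant $\gamma<1$ means that

$$\delta(\Lambda):=\|(\mathrm{Id}-H)_{|\Lambda\times\Lambda}\|\le\gamma\quad\text{whenever }\#\Lambda\le L. \tag{2}$$

The question comes from the work of Dahlke, Fornasier, Friedrich and Raasch [5] on $\ell_1$-penalized functionals with nonconvex fidelity terms. Their convergence theory for iterative thresholding rests on a contraction condition [5, (42)]. For small perturbations of a linear operator they derive it from restricted isometry, which they propose to create by the preconditioner (1), introduced in [6].

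The available estimate is $\delta(\Lambda)\le C2^{-(s-\eta/2)}\#\Lambda$, see [5, Theorem 3.1]. It requires a decay condition on $G$ with exponents $s,\eta$, and two conditions on the diagonal blocks [5, (72)–(74)]. The application in [5, Section 3.3] concerns smooth kernels on disjoint domains. There the decay condition is established, with $s-\eta/2$ growing in the number of vanishing moments. The other two conditions, and hence (2), are left open.

We settle the question for the operators

$$\mathcal A:L_2(0,1)\to L_2(\hat\Omega),\qquad \mathcal Av(x):=\int_0^1e^{\kappa x\xi}v(\xi)\,d\xi,\qquad \kappa^2\in\mathbb R\setminus\{0\}, \tag{3}$$

where $\hat\Omega$ is a bounded interval which either has positive distance from $0$ or is symmetric about $0$. For real $\kappa$ and $\operatorname{dist}((0,1),\hat\Omega)>0$, these operators belong to the class of [5, Section 3.3]. Imaginary $\kappa$ corresponds to band-limited Fourier data. We fix any real $0\ne\psi\in L_2(\mathbb R)$ supported in $[0,\ell]$, $\ell\in\mathbb N$, and use the system

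$$\psi_\mu:=2^{j/2}\psi(2^j\cdot-k),\qquad \mu=(j,k),\quad 0\le k<N_j:=2^j-\ell+1. \tag{4}$$

For the Haar wavelet this is the whole basis except the constant. For longer wavelets no boundary functions are added.

It turns out that (2) fails for $L=3$, for every $\psi$. On the other hand, entries of $H$ between different levels are $O(\Delta^{-1/3})$ if both indices are at least $\Delta$ positions away from the two ends and from the middle of their levels. This exponent is sharp, and no other choice of columns does better. Let $E(L,\gamma)$ be the least number such that, after removing at most that many indices from each level, (2) holds for all sets $\Lambda$ of remaining indices. Our main result, Theorem 3.4, states that

$$c\,(L/\gamma)^3\le E(L,\gamma)\le C\,(L/\gamma)^3,\qquad L\ge3,\quad 0<\gamma<1,$$

with $c>0$ independent of $\psi$. In particular, on levels $j\ge J$ and at a fixed distance from the points $0,\frac12,1$, the order is at least a constant multiple of $2^{J/3}$. The order furnished by [5, 6] does not grow with the level, and its hypotheses fail for (3), see Remark 4.2.

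The closest earlier results are those of [5, 6]. Like the restricted isometry estimates of [1], they need wavelet levels that are damped only polynomially. The lower bounds of [11] for preconditioned $\ell_1$-minimization concern the sample complexity of random designs. We know of no earlier determination of the restricted isometry order of (1) for an infinitely smoothing operator.

Our analysis uses the fact that singular vectors of such operators resemble discrete orthogonal polynomials. This is familiar from prolate sequences [14] and from flat limits with a fixed number of nodes [3]. We need a version that is uniform in the number of nodes, and obtain it from the character expansion of [10] and a standard variance bound, cf. [4]. Detailed asymptotics of discrete orthogonal polynomials are given in [2]. The uniform estimates needed here are derived directly, with known tools: the Toda flow [13], the discrete WKB method [9], and a summation identity of the type in [7].

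In Section 2 we compare orthogonal polynomials on different grids. In Section 3 we relate them to $H$ and prove the main theorem. Section 4 treats the quadratic perturbations of [5, Section 3.3]. We make no claim about other kernels, higher dimensions, or the equivalence of penalties assumed in [5, (66)].

## 2 Orthogonal polynomials on different grids

In this section we attach a unit vector in $\ell_2(\mathbb N_0)$ to each node of an equidistant grid, and estimate inner products between different grids. We fix $\Theta\ge0$. All implied constants in this section depend only on $\Theta$.

### 2.1 Basic estimates

For $N\in\mathbb N$ and real $|\vartheta|\le\Theta$ let

$$y_k:=\frac{2k+1-N}{N},\qquad t_n(k):=e^{\vartheta y_k}P_n(y_k),\qquad 0\le k,n<N. \tag{5}$$

Here $P_n$ has degree $n$ and positive leading coefficient, and $t_0,\dots,t_{N-1}$ are orthonormal in $\mathbb R^N$. We call $f=(t_n(k))_n$, extended by zero, the *profile* of the node $y=y_k$. It is a unit vector and satisfies

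$$yf_n=a_{n+1}f_{n+1}+b_nf_n+a_nf_{n-1},\qquad 0\le a_n\le1,\quad a_0=a_N=0. \tag{6}$$

For $\vartheta=0$, indicated by a superscript $0$, we have the discrete Chebyshev polynomials [15, §2.8]. In this case $b_n^0=0$ and

$$(a_n^0)^2=\frac{n^2}{4n^2-1}\Big(1-\frac{n^2}{N^2}\Big),\qquad t_n^0(N-1)=\Big(\frac{2n+1}N\prod_{i=1}^n\frac{N-i}{N+i}\Big)^{1/2}. \tag{7}$$

**Lemma 2.1.** *Let $\rho_n:=N^{-2}+n^{-4}$. For $1\le n<N$,*

$$|\log(a_n/a_n^0)|+|b_n-b_{n-1}|\lesssim\rho_n,\qquad |b_n|\lesssim n\rho_n. \tag{8}$$

*Moreover, every profile satisfies*

$$\sum_{n<M}f_n^2\lesssim M^2/N,\qquad M\ge1. \tag{9}$$

*Proof.* Let a dot denote $d/d\vartheta$. The matrix $\langle\dot t_n,t_l\rangle$ is skew, and $\dot t_n-yt_n\in\operatorname{span}(t_0,\dots,t_n)$. This gives the Toda equations

$$\dot t_n=a_{n+1}t_{n+1}-a_nt_{n-1},\qquad \dot a_n=a_n(b_n-b_{n-1}),\qquad \dot b_n=2(a_{n+1}^2-a_n^2). \tag{10}$$

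For $0\le n\le N$ we may write

$$(a_n^0)^2=\frac14-\frac1{16N^2}-\frac{n^2}{4N^2}+\frac{1-(2N)^{-2}}{4(4n^2-1)}. \tag{11}$$

The first and second differences of this sequence are $O(n\rho_n)$ and $O(\rho_n)$. Put $u_n:=b_n-b_{n-1}$ and $v_n:=a_n^2-(a_n^0)^2$. These vanish at $\vartheta=0$, we have $v_0=v_N=0$, and

$$\dot u_n=2(v_{n+1}-2v_n+v_{n-1})+O(\rho_n),\qquad \dot v_n=2a_n^2u_n.$$

Neighbouring $\rho_n$ are comparable, so Gronwall's inequality bounds $\max_n(|u_n|+|v_n|)/\rho_n$. Integrating (10) now yields (8).

For (9) we may assume $4M^2\le N$. By Markov's inequality, a polynomial $P$ of degree less than $M$ satisfies $|P|\ge\frac12\|P\|_{L_\infty(-1,1)}$ on a subinterval of length $1/(2M^2)$. This subinterval contains at least $N/(8M^2)$ nodes. Hence $\|P\|_\infty^2\lesssim M^2N^{-1}\sum_ke^{2\vartheta y_k}P(y_k)^2$, which implies (9). □

**Lemma 2.2.** *Let $f,f'$ be the profiles of the last nodes for parameters $(N,\vartheta)$ and $(N',\vartheta')$. If $N\to\infty$ and $N'/N\to r\in(0,\infty)$, then $\langle f,f'\rangle\to2\sqrt r/(1+r)$.*

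*Proof.* By (7), the functions $s\mapsto N^{1/4}f^0_{\lfloor s\sqrt N\rfloor}$ converge pointwise to $\sqrt{2s}\,e^{-s^2/2}$. They and their limit have norm one in $L_2(0,\infty)$, so they converge in norm. For $\vartheta=\vartheta'=0$ the limit of the inner products is therefore

$$\int_0^\infty2s\,r^{-1/2}e^{-s^2(1+1/r)/2}\,ds=\frac{2\sqrt r}{1+r}.$$

By (10), $\dot f=Bf$ with $B$ skew, so $\|f-f^0\|\le\Theta\sup_\vartheta\|Bf^0\|$. The norm convergence shows that $f^0$ differs from its shift by $o(1)$, and that its mass outside $N^{1/4}\le n\le N^{3/4}$ tends to zero. In that range $a_n\to\frac12$ uniformly. Thus $\sup_\vartheta\|Bf^0\|\to0$, and the same holds for $f'$. □

### 2.2 Oscillation of a profile

For a node $y$ define

$$p:=\sqrt{1-y^2},\qquad n_*:=Np,\qquad \Delta:=N|y|(1-y^2).$$

Put $\alpha(t):=\frac12\sqrt{1-t^2/N^2}$. For $0\le t<n_*$ define $R(t)$ and $\theta(t)\in(0,\pi)$ by

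$$R(t):=\sqrt{n_*^2-t^2},\qquad 2\alpha(t)e^{i\theta(t)}=y+iR(t)/N, \tag{12}$$

and let $\phi_n:=\sum_{l=1}^n\theta(l)$. By (7) and (8),

$$a_n=\alpha(n)e^{O(n^{-2})},\qquad |b_n|\lesssim nN^{-2}+n^{-3}. \tag{13}$$

**Lemma 2.3.** *There is $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\Delta\ge\epsilon^{-3}$. On $I:=\{n:1/p\le n\le(1-\epsilon^2)n_*\}$ we have*

$$f_n=R(n)^{-1/2}\operatorname{Re}(C_ne^{i\phi_n}), \tag{14}$$

*where $(C_n)_{n\in I}$ has supremum and total variation $O(1)$. Furthermore,*

$$\sum_{n>(1-\epsilon^2)n_*}\Big(1+\frac{|n-n_*|}{\epsilon^2n_*}\Big)^3f_n^2\lesssim\epsilon. \tag{15}$$

*Proof.* Changing the signs of $y$ and $\vartheta$ multiplies $f_n$ by $(-1)^n$ and replaces $\theta$ by $\pi-\theta$. So we assume $y>0$. From $n_*^2/N\ge\Delta$ and $n_*\le N$ we get

$$N\le\epsilon^3n_*^2,\qquad n_*\ge\epsilon^{-3}. \tag{16}$$

*Step 1: an approximate solution.* Let $Y_n:=R(n+\frac12)^{-1/2}e^{i\phi_n}$. For $n\in I$ and $t=n+\frac12$, (12) gives

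$$\frac{\alpha(n+1)Y_{n+1}+\alpha(n)Y_{n-1}}{Y_n}=\frac12\sum_\pm\Big(y\pm\frac{iR(t\pm\frac12)}N\Big)\Big(\frac{R(t)}{R(t\pm1)}\Big)^{1/2}.$$

The first two derivatives of $\log R$ are $O((n_*-t)^{-1})$ and $O((n_*-t)^{-2})$. The first-order terms cancel, so the right side is $y+O((n_*-n)^{-2})$. With (13) we obtain

$$a_{n+1}Y_{n+1}+(b_n-y)Y_n+a_nY_{n-1}=r_nY_n,\qquad |r_n|\lesssim(n_*-n)^{-2}+n^{-2}+nN^{-2}.$$

Using $R(n)^2\ge n_*(n_*-n)$ and (16), we find

$$\sum_{n\in I}\frac{N|r_n|}{R(n)}\lesssim\frac N{\epsilon^3n_*^2}+\frac1p\sum_{n\ge1/p}n^{-2}+\frac{n_*}N\lesssim1.$$

*Step 2: proof of (14).* Put $W_n:=Na_n(Y_nf_{n-1}-Y_{n-1}f_n)$. Direct computation gives

$$W_{n+1}-W_n=Nr_nY_nf_n,\qquad \operatorname{Im}(W_n\overline{Y_n})=c_nf_n,\qquad \operatorname{Im}(W_{n+1}\overline{Y_n})=c_{n+1}f_n,$$

where

$$c_n:=Na_n|Y_nY_{n-1}|\sin\theta(n)=\tfrac12\exp O\big(n^{-2}+(n_*-n)^{-2}\big).$$

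Hence $|W_{n+1}-W_n|\lesssim N|r_n|R(n)^{-1}\min(|W_n|,|W_{n+1}|)$. By Step 1, all $|W_n|$ with $n\in I$ are comparable to one number $W$, and $(W_n)$ has variation $O(W)$. The sequences $1/c_n$ and $(R(n)/R(n+\frac12))^{1/2}$ are comparable to $1$ and have bounded variation. So (14) holds with $|C_n|\sim W$ and variation $O(W)$.

To bound $W$, we sum over $n_*/4\le n\le n_*/2$:

$$2\ge2\sum f_n^2=\sum\frac{|C_n|^2}{R(n)}+\operatorname{Re}\sum\frac{C_n^2}{R(n)}e^{2i\phi_n}.$$

The first sum is $\gtrsim W^2$. The increments $2\theta(n)$ are monotone and lie in $[p,\pi]$, so the partial sums of $e^{2i\phi_n}$ are $O(1/p)$ by the Kusmin–Landau inequality. The second sum is therefore $O(W^2/(pn_*))=O(\epsilon^3W^2)$. For small $\epsilon_0$ it follows that $W\lesssim1$.

*Step 3: the mass beyond $I$.* Let $n_1:=\max I$, $F_N:=0$ and

$$F_n:=a_n^2(f_n^2+f_{n-1}^2)-(y-b_n)a_nf_nf_{n-1}.$$

The recurrence (6) implies

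$$F_n-F_{n+1}=(a_n^2-a_{n+1}^2)f_n^2-(b_{n+1}-b_n)a_{n+1}f_nf_{n+1},$$

where the last term is absent for $n=N-1$. For $n\ge n_1$ we have $n\ge n_*/2\ge\sqrt N$. By (8) and (11), it follows that $a_n^2-a_{n+1}^2\ge(n_*/4-O(1))N^{-2}$ and $b_{n+1}-b_n=O(N^{-2})$. Summation gives

$$F_{n_1}\gtrsim n_*N^{-2}\sum_{n\ge n_1}f_n^2.$$

For an upper bound, write at $n=n_1$

$$F_n=a_n^2|f_n-e^{i\theta(n)}f_{n-1}|^2+a_n\big(2a_n\cos\theta(n)-y+b_n\big)f_nf_{n-1}.$$

Here $R:=R(n_1)\sim\epsilon n_*$, $|W_n|\lesssim1$ and $Y_n/Y_{n-1}=e^{i\theta(n)}+O((\epsilon^2n_*)^{-1})$. Thus (13), (14) and (16) yield

$$F_{n_1}\lesssim\frac R{N^2}+\frac1R\Big(\frac1{(\epsilon^2n_*)^2}+\frac{n_*}{N^2}\Big)\lesssim\frac{\epsilon n_*}{N^2}.$$

Consequently $\sum_{n\ge n_1}f_n^2\lesssim\epsilon$.

*Step 4: decay.* Let $n_2:=\lceil(1+\epsilon^2)n_*\rceil$ and $\chi_n:=(n-n_2)_+$. Multiply (6) by $\chi_n^2f_n$ and sum. Since $\chi_n^2+\chi_{n-1}^2=2\chi_n\chi_{n-1}+1$ for $n>n_2$, we get

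$$\sum_n(y-b_n-a_n-a_{n+1})\chi_n^2f_n^2\le\sum_{n>n_2}|f_nf_{n-1}|\lesssim\epsilon.$$

For $n_2<n<N$, the identity $y^2-4\alpha(n)^2=(n^2-n_*^2)/N^2$ gives $y-2\alpha(n)\ge n(n-n_*)/(2N^2)$. By (16), the errors in (13) are smaller than this by a factor $O(\epsilon)$. Therefore

$$\sum_n(n-n_2)_+^3f_n^2\lesssim\epsilon N^2/n_*\le\epsilon(\epsilon^2n_*)^3.$$

Together with Step 3 this proves (15). □

### 2.3 Cancellation between two grids

The local frequencies $\theta$ of two profiles from different grids can stay close only for a short range of $n$. This is the source of incoherence.

**Proposition 2.4.** *Let $f,f'$ be profiles for $(N,\vartheta,y)$ and $(N',\vartheta',y')$, where $N'/N\notin(\frac23,\frac32)$. Then*

$$|\langle f,f'\rangle|\lesssim\min(\Delta,\Delta')^{-1/3}.$$

*Proof.* Primes refer to the second profile. Put $\epsilon:=\min(\Delta,\Delta')^{-1/3}$. We may assume $\epsilon\le\epsilon_0$ and $n_*\le n_*'$, so that $R\le R'$.

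By (9), one of the two profiles has squared norm $O(\epsilon^3)$ on $n<\max(1/p,1/p')$. These indices contribute $O(\epsilon^{3/2})$.

Divide the indices $n>(1-\epsilon^2)n_*$ into the sets on which $2^i\le1+|n-n_*|/(\epsilon^2n_*)<2^{i+1}$. On the $i$-th set, $f$ has squared norm $O(8^{-i}\epsilon)$. By (9), (14) and (15), the squared norm of $f'$ on any interval of length $l\ge1$ is $O(\epsilon+\sqrt{l/n_*'})$. On the $i$-th set this is $O(2^{i/2}\epsilon)$. By Cauchy–Schwarz, the total contribution is $O(\epsilon)$.

There remains the interval $J:=[\max(1/p,1/p'),(1-\epsilon^2)n_*]$, where (14) applies to both profiles. Let

$$Z:=\{t\in J:\ R(t)|\theta(t)-\theta'(t)|\le1/\epsilon\}.$$

On $J$ we have $R\sin\theta\ge R^2/N\ge1/\epsilon$. So on $Z$ it holds that $|\theta-\theta'|\le\sin\theta$, and hence $|\cos\theta-\cos\theta'|\le2\sin\theta/(\epsilon R)$. Since $\tan\theta=R/(Ny)$, this gives

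$$\Big|1-\frac{\cos\theta'}{\cos\theta}\Big|\le\frac2{\epsilon N|y|}\le2\epsilon^2p^2\quad\text{on }Z,\qquad \frac{\cos\theta'}{\cos\theta}=\frac{N'y'}{Ny}\Big(\frac{N^2-t^2}{N'^2-t^2}\Big)^{1/2}.$$

The logarithmic derivative of the last expression with respect to $t^2$ has constant sign and modulus at least $\frac12|N^{-2}-N'^{-2}|\ge\frac14N^{-2}$. Thus $t^2/n_*^2$ varies by $O(\epsilon^2)$ on the convex hull $\hat Z$ of $Z$. The function $\arcsin\sqrt u$ is Hölder continuous of order $\frac12$, so $\int_{\hat Z}dt/R(t)\lesssim\epsilon$. As $1/R$ is monotone and at most $\epsilon^2$ on $J$,

$$\sum_{n\in\hat Z}|f_nf_n'|\lesssim\sum_{n\in\hat Z}\frac1{R(n)}\lesssim\epsilon.$$

The set $J\setminus\hat Z$ consists of at most two intervals. There, by (14), $f_nf_n'$ is the real part of a sum of two terms

$$C_n^\pm\,h_\pm(n)\big(e^{i(\phi_n\pm\phi_n')}-e^{i(\phi_{n-1}\pm\phi'_{n-1})}\big),\qquad h_\pm:=\frac{(RR')^{-1/2}}{1-e^{-i(\theta\pm\theta')}},$$

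where $C_n^\pm$ has supremum and variation $O(1)$. Since $\theta,\theta'\in(0,\pi)$, both denominators have modulus at least $\frac2\pi|\theta-\theta'|$. Hence $|h_\pm|\lesssim\epsilon$ outside $Z$.

By (12), the real and imaginary parts of $h_\pm$ are semialgebraic functions of $(t,N,y,N',y')$. The number of their monotonicity intervals in $t$ is therefore bounded independently of the parameters [8, Chapter 3]. So $h_\pm$ has variation $O(\epsilon)$ on both intervals, and summation by parts bounds their contribution by $O(\epsilon)$. □

## 3 Multilevel preconditioning

In this section we show that the preconditioned columns are close to the profiles of Section 2, written in one orthonormal system common to all levels. Section 3.1 contains an estimate for exponential kernels, Section 3.2 applies it to wavelets, and Section 3.3 gives the main result. We work over $\mathbb C$, which does not change the spectra of real symmetric matrices.

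### 3.1 The polar factor of an exponential kernel

Let $\omega$ be a finite positive measure on $[-1,1]$ with at least $n$ points in its support, and let $V(s):=\prod_{a<b}(s_b-s_a)$. The *ensemble* of $\omega$ is the probability measure on $[-1,1]^n$ proportional to $V^2d\omega^{\otimes n}$. We call $\omega$ *$\Gamma$-balanced* if $\omega=e^\varphi\omega_0$, where $\omega_0$ is symmetric about $0$ and $\operatorname{Lip}\varphi\le\Gamma$. The following facts are standard, cf. [4].

**Lemma 3.1.** *For a real Lipschitz function $\varphi$, the statistic $X=\sum_a\varphi(s_a)$ satisfies*

$$\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2(\operatorname{Lip}\varphi)^2/2},\qquad u\in\mathbb R.$$

*If $\omega$ is $\Gamma$-balanced, then $|\mathbb E\sum_as_a|\le\Gamma$.*

*Proof.* With the Christoffel–Darboux kernel $K_n$ of $\omega$,

$$\operatorname{Var}X=\frac12\iint(\varphi(s)-\varphi(s'))^2K_n(s,s')^2\,d\omega\,d\omega.$$

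For $\varphi(s)=s$ this is the square of a recurrence coefficient, hence at most $1$. So $\operatorname{Var}X\le(\operatorname{Lip}\varphi)^2$ for every measure. The second derivative of $\log\mathbb Ee^{uX}$ is the variance for $e^{u\varphi}\omega$, which gives the first claim. Along the measures $e^{u\varphi}\omega_0$, the mean of $\sum s_a$ starts at zero, and its derivative is a covariance of modulus at most $\operatorname{Lip}\varphi$. □

**Proposition 3.2.** *Let $\omega,\omega'$ be $\Gamma$-balanced, with orthonormal polynomials $P_n^\omega,P_n^{\omega'}$. Suppose that $\omega$ has infinite support and that the support of $\omega'$ has $N$ points. Let $\mathcal T:L_2(\omega')\to L_2(\omega)$ have kernel $e^{\kappa sy}$, where $\kappa^2\in\mathbb R$ and $0<|\kappa|\le\Gamma$. Then $U:=\mathcal T(\mathcal T^*\mathcal T)^{-1/2}$ satisfies*

$$\|UP_n^{\omega'}-(\kappa/|\kappa|)^nP_n^\omega\|\le\frac{C(\Gamma)}{n+1},\qquad 0\le n<N.$$

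*Proof.* The operator $\mathcal T$ is injective because distinct exponentials are linearly independent. We may assume that $n$ is large in terms of $\Gamma$. We shall show that the exterior power $\bigwedge^n\mathcal T$ is almost of rank one for $n\le N$.

Its kernel is $\det(e^{\kappa s_ay_b})/n!$. The Cauchy–Binet formula gives

$$\det(e^{\kappa s_ay_b})=\frac{\kappa^{n(n-1)/2}}{\prod_{i<n}i!}V(s)V(y)\,\mathcal I(s,y),\qquad \mathcal I:=\sum_\lambda\frac{\kappa^{|\lambda|}}{(n)_\lambda}S_\lambda(s)S_\lambda(y). \tag{17}$$

Here $\lambda$ runs over the partitions with at most $n$ rows, $S_\lambda$ is the Schur polynomial, and $(n)_\lambda=\prod_{(i,l)\in\lambda}(n-i+l)$. A column of height $h$ contributes at least $n!/(n-h)!\ge(n/e)^h$ to this product. Thus $(n)_\lambda\ge(n/e)^{|\lambda|}$.

For real $\mathbf p\in\ell_2(\mathbb N)$, let $\mathbf S(\mathbf p)$ be the vector of all Schur functions, evaluated with $i$-th power sum $\sqrt i\,p_i$. Cauchy's identity [12, I.4] reads

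$$\langle\mathbf S(\mathbf p),\mathbf S(\mathbf p')\rangle=e^{\langle\mathbf p,\mathbf p'\rangle}.$$

Up to an isometry, $\mathbf S$ is therefore the map $\mathbf p\mapsto\bigoplus_r\mathbf p^{\otimes r}/\sqrt{r!}$. In particular, $\mathbf S$ and its first two derivatives are $O(e^{\|\mathbf p\|^2})$. Put $u:=e\Gamma/n$ and $\mathbf p(s)_i:=u^{i/2}i^{-1/2}\sum_as_a^i$. Then

$$\mathcal I=\sum_\lambda d_\lambda\,\mathbf S(\mathbf p(s))_\lambda\,\mathbf S(\mathbf p(y))_\lambda,\qquad d_\lambda:=\frac{(\kappa/u)^{|\lambda|}}{(n)_\lambda},\qquad |d_\lambda|\le1,$$

with $d_\lambda:=0$ if $\lambda$ has more than $n$ rows.

Draw $s$ and $y$ independently from the two ensembles. Split $\mathbf p=\mathbf p(s)$ into $\mathbf p^{ev}+\mathbf p^{od}$ according to the parity of $i$, and let $\mathbf m:=\mathbb E\mathbf p^{ev}$. We use Lemma 3.1 and the trivial bound $|\sum_as_a^i|\le n$. They show that, in every fixed $L_q$,

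$$\|\mathbf p^{od}\|=O(n^{-1/2}),\qquad \|\mathbf p^{ev}-\mathbf m\|=O(n^{-1}).$$

Moreover $\|\mathbf p\|^2\le C+u(\sum s_a)^2$, so any fixed moment of $e^{\|\mathbf p\|^2}$ is bounded for large $n$.

The parts of $\mathbf S(\mathbf p)$ with even and odd $|\lambda|$ are $\frac12(\mathbf S(\mathbf p^{ev}+\mathbf p^{od})\pm\mathbf S(\mathbf p^{ev}-\mathbf p^{od}))$. By Taylor's formula and Hölder's inequality they equal, in mean square, $\mathbf S(\mathbf m)+O(n^{-1})$ and $O(n^{-1/2})$, respectively. The same holds for $y$, with a vector $\mathbf m'$. Since the sum for $\mathcal I$ pairs only parts of equal parity,

$$\big(\mathbb E|\mathcal I-e_n|^2\big)^{1/2}\lesssim n^{-1},\qquad e_n:=\sum_\lambda d_\lambda\mathbf S(\mathbf m)_\lambda\mathbf S(\mathbf m')_\lambda. \tag{18}$$

Only even $|\lambda|$ contribute to $e_n$, so $e_n$ is real. The entry $m_2$ is bounded and the rest of $\mathbf m$ has norm $O(1/n)$; likewise for $\mathbf m'$. For fixed $\lambda$ we have $d_\lambda=(\kappa/e\Gamma)^{|\lambda|}+o(1)$. Dominated convergence gives, uniformly in the data,

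$$e_n=\exp\big(\kappa^2m_2m_2'/(e\Gamma)^2\big)+o(1).$$

Hence $e_n\ge c(\Gamma)>0$ for large $n$.

Let $Q_i:=(\kappa/|\kappa|)^iP_i^\omega$, $\mathbf a:=Q_0\wedge\dots\wedge Q_{n-1}$ and $\mathbf b:=P_0^{\omega'}\wedge\dots\wedge P_{n-1}^{\omega'}$. The wedge product of the first $n$ orthonormal polynomials is the normalized $V$. By (17) and (18), a positive multiple of $\bigwedge^n\mathcal T$ thus differs from $\langle\cdot,\mathbf b\rangle\mathbf a$ by $O(1/n)$ in Hilbert–Schmidt norm. Its leading right singular vector is $\mathbf b+O(1/n)$, and its polar factor $\bigwedge^nU$ maps that vector to $\mathbf a+O(1/n)$. Therefore

$$UP_0^{\omega'}\wedge\dots\wedge UP_{n-1}^{\omega'}=Q_0\wedge\dots\wedge Q_{n-1}+O(1/n). \tag{19}$$

For any orthonormal system $(Q_i)$ and any unit vector $z$,

$$\langle z,Q_n\rangle=\langle Q_0\wedge\dots\wedge Q_{n-1}\wedge z,\ Q_0\wedge\dots\wedge Q_n\rangle,$$

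and the wedge product with $z$ is a contraction. Applying this to both systems, with (19) for $n$ and $n+1$, proves the claim. □

### 3.2 The preconditioned columns

Let $A_j:\mathbb C^{N_j}\to L_2(\hat\Omega)$ have the columns $\mathcal A\psi_{(j,k)}$, and put $U_j:=A_j(A_j^*A_j)^{-1/2}$. The blocks of $H$ are $U_j^*U_{j'}$.

The entire function $\Psi(z):=\int\psi(t)e^{zt}dt$ is not identically zero. Let $m\ge0$ be its order of vanishing at $0$. With $h=2^{-j}$ we have

$$\mathcal A\psi_{(j,k)}(x)=h^{1/2}\Psi(\kappa hx)e^{\kappa hxk}. \tag{20}$$

In particular $A_j$ is injective, so $H$ is well defined. Parametrize $\hat\Omega$ by $x=x_0+bs$, $s\in(-1,1)$, and substitute $k=(N_j-1+N_jy_k)/2$. Up to a nonzero factor depending only on $j$, (20) becomes

$$w(s)g_j(s)\,e^{\kappa_jsy_k}e^{\beta_jy_k},$$

where

$$w:=x^me^{\kappa x/2},\qquad \|g_j-1\|_{C^1}\lesssim2^{-j},\qquad \kappa_j:=\tfrac12\kappa bhN_j,\qquad \beta_j:=\tfrac12\kappa x_0hN_j.$$

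Multiplying columns by unimodular numbers conjugates $H$ by a diagonal unitary matrix. This affects neither $|H_{\mu,\nu}|$ nor the spectra of principal submatrices. We therefore assume in this section that the factor is positive, and replace $\beta_j$ by $\vartheta_j:=\operatorname{Re}\beta_j$.

Section 2 applies with $\Theta:=|\kappa x_0|/2$, which does not depend on $\psi$. We write $t_n^{(j)}$, $f^\mu$ and $\Delta_\mu$ for the quantities belonging to $(N_j,\vartheta_j)$ and $\mu=(j,k)$. Note that

$$1+\Delta_\mu\sim1+\operatorname{dist}\big(k,\{0,\tfrac12(N_j-1),N_j-1\}\big). \tag{21}$$

**Lemma 3.3.** *There is an orthonormal system $(q_n)_{n\ge0}$, independent of $j$, such that*

$$\|U_jt_n^{(j)}-q_n\|\lesssim\frac1{n+1},\qquad 0\le n<N_j. \tag{22}$$

*Moreover, $|H_{\mu,\nu}-\langle f^\mu,f^\nu\rangle|\lesssim r_\mu+r_\nu$, where $r_\mu:=\min(N_j^{-1/4},\Delta_\mu^{-1/3})$. The constants depend on $\kappa$, $\hat\Omega$ and $\psi$.*

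*Proof.* We identify $L_2(\hat\Omega)$ with $L_2(-1,1)$ and may assume that $j$ is large. By the hypothesis on $\hat\Omega$, the function $|x|^{2m}$ is either even in $s$ or has a Lipschitz logarithm. Hence the measures

$$d\omega_j:=|wg_j|^2ds,\qquad \omega_j':=\sum_ke^{2\vartheta_jy_k}\delta_{y_k}$$

are uniformly balanced. Identify $\mathbf c\in\mathbb C^{N_j}$ with the function $y_k\mapsto e^{-\vartheta_jy_k}c_k$ in $L_2(\omega_j')$, and identify $L_2(\omega_j)$ with $L_2(-1,1)$ by multiplication with $wg_j$. Then $A_j$ is a positive multiple of the operator in Proposition 3.2, with parameter $\kappa_j$. This gives (22) with $\zeta^nwg_jP_n^{\omega_j}$ in place of $q_n$, where $\zeta:=\kappa/|\kappa|$.

Put $d\omega:=|w|^2ds$ and $q_n:=\zeta^nwP_n^\omega$. The orthogonal projections onto $\operatorname{span}(q_0,\dots,q_{n-1})$ and onto its image under $g_j$ differ by $O(2^{-j})$. Orthonormalizing $g_jq_n$ against that image thus gives $\zeta^nwg_jP_n^{\omega_j}=q_n+O(2^{-j})$. Since $n<2^j$, (22) follows.

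Consequently the column $U_j\mathbf e_k$ differs from $\sum_nf_n^\mu q_n$ by $O(\sum_n|f_n^\mu|/(n+1))$. By (9), the block $M\le n+1<2M$ contributes $O(M^{-1/2}\min(1,M/\sqrt{N_j}))$ to this sum. Summing over dyadic $M$ gives $O(N_j^{-1/4})$.

If $\Delta_\mu\ge\epsilon_0^{-3}$, the same block estimate shows that $n<1/p$ and $n>n_*/2$ contribute $O(n_*^{-1/2})$. In between, $|f^\mu_n|\lesssim n_*^{-1/2}$ by (14). The sum is then $O(n_*^{-1/2}\log n_*)$, which is $O(\Delta_\mu^{-1/3})$ because $n_*\ge\Delta_\mu$. For smaller $\Delta_\mu$ this bound is trivial. □

### 3.3 The order of restricted isometry

**Theorem 3.4.** *Let $H$ be given by (1), (3) and (4), with $\hat\Omega$ as in the introduction. There are constants $C=C(\kappa,\hat\Omega,\psi)$ and $c=c(\kappa,\hat\Omega)>0$ such that the following hold.*

*(i) For $\mu\ne\nu$ we have $|H_{\mu,\nu}|\le C\min(\Delta_\mu,\Delta_\nu)^{-1/3}$.*

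*(ii) For $\mu_j:=(j,N_j-1)$ and each fixed $i\ge1$,*

$$\lim_{j\to\infty}|H_{\mu_j,\mu_{j+i}}|=\frac{2^{1+i/2}}{1+2^i},\qquad \liminf_{j\to\infty}\delta(\{\mu_j,\mu_{j+1},\mu_{j+2}\})>1.79.$$

*(iii) Let $0<\eta\le\frac1{20}$, and let $\mathcal E\subset\mathcal J$ contain at most $E\ge1$ indices on each level. Then there is $\Lambda\subset\mathcal J\setminus\mathcal E$ with $\#\Lambda\le C_\eta E^{1/3}$ such that $H_{|\Lambda\times\Lambda}$ has an eigenvalue larger than $2$ and an eigenvalue at most $25\eta^2$. Here $C_\eta$ depends only on $\eta$, $\kappa$ and $\hat\Omega$.*

*(iv) For all integers $L\ge3$ and all $0<\gamma<1$,*

$$c\,(L/\gamma)^3\le E(L,\gamma)\le C\,(L/\gamma)^3.$$

**Remark 3.5.** The indices are removed after preconditioning. Removing a fixed number of outer wavelets per level beforehand only shifts $\psi$ and increases $\ell$, so (ii) persists. By (iii), the lower bound also cannot be avoided by rescaling $H$: bounded condition numbers on sets of size $L$ already require a constant multiple of $L^3$ removals per level as $L\to\infty$.

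*Proof.* (i) The diagonal blocks of $H$ are identities. For different levels we combine Lemma 3.3 with Proposition 2.4, which applies since $N_{j+1}\ge2N_j$.

(ii) The limit follows from Lemmas 2.2 and 3.3. With the normalization of Section 3.2 it holds without absolute values. Testing $H-\mathrm{Id}$ with $(1,1,1)/\sqrt3$ gives the limit

$$\frac23\Big(2\cdot\frac{2\sqrt2}3+\frac45\Big)>1.79.$$

(iii) We construct one vector that has a short approximate expansion on each of three consecutive levels. Let $K:=K_\eta E^{1/3}$, where $K_\eta\ge8$ will be chosen large. Let $j$ be large in terms of $K$, $\eta$ and $\psi$, and put $N:=N_j$ and $M:=\lfloor N/K\rfloor$. Fix a real $0\ne\chi\in C_c^\infty(1,2)$. For $\tau\in[K^3/N,2K^3/N]$ define the unit vector

$$z_n:=c_M\,\chi(n/M)\,e^{in(\pi/2-\tau)},\qquad c_M\sim M^{-1/2}.$$

Let $X_l$ be the Jacobi matrix (6) of level $l\in\{j,j+1,j+2\}$. Near the support of $z$, (13) shows that $a_n$ and $a_{n+1}$ equal $\alpha(n)+O(1/M)$ and that $b_n=O(1/M)$. Also $|2\alpha(n)-1|\lesssim K^{-2}$ there. Hence

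$$(X_lz)_n=2\alpha(n)\sin\tau\,z_n+O(M^{-3/2}),$$

with the error supported on $O(M)$ indices. It follows that

$$\|(X_l-\sin\tau)z\|\lesssim\frac1M+\frac{\tau}{K^2}\lesssim\frac KN.$$

For the unit vector $\mathbf c^{(l)}:=\sum_nz_nt_n^{(l)}$, this means that

$$\sum_k(y_k-\sin\tau)^2|c_k^{(l)}|^2\lesssim K^2/N^2.$$

Thus $\mathbf c^{(l)}$ has squared norm at most $\eta^2$ outside a window $|y_k-\sin\tau|\le C'K/(\eta N)$. This window contains $O(K/\eta)$ indices.

We now choose $\tau$ so that little mass falls on $\mathcal E$. For large $K_\eta$, all windows lie in $K^3/(4N)\le y_k\le3K^3/N$. For these nodes Lemma 2.3 applies with $\epsilon=\epsilon_0$, and gives $t_n^{(l)}(k)^2\lesssim1/N$ for $M\le n\le2M$. By Parseval's identity,

$$\int_0^{2\pi}|c_k^{(l)}|^2\,d\tau\lesssim1/N.$$

So the mean of $|c_k^{(l)}|^2$ over the admissible $\tau$ is $O(K^{-3})$. For some $\tau$, the indices of $\mathcal E$ in the three windows therefore carry total squared norm $O(E/K^3)$. This is at most $\eta^2$ if $K_\eta$ is large. All constants so far depend only on $\Theta$ and $\eta$.

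Let $\tilde{\mathbf c}^{(l)}$ be the restriction of $\mathbf c^{(l)}$ to the indices of its window outside $\mathcal E$, and let $\Lambda$ be the union of these three index sets. Then $\|\tilde{\mathbf c}^{(l)}-\mathbf c^{(l)}\|\le2\eta$. Since $U_l$ is an isometry, (22) gives

$$\Big\|U_l\tilde{\mathbf c}^{(l)}-\sum_nz_nq_n\Big\|\le2\eta+O(M^{-1/2})\le3\eta$$

for large $j$. The Rayleigh quotient of $H$ at the sum of the three vectors $\tilde{\mathbf c}^{(l)}$ is at least $3(1-3\eta)^2>2$. At the difference of two of them it is at most $18\eta^2/(1-2\eta)^2\le25\eta^2$.

(iv) For the upper bound, remove the indices with $\Delta_\mu<(CL/\gamma)^3$, where $C$ is the constant in (i). By (21), there are $O((L/\gamma)^3)$ of them on each level. All remaining off-diagonal entries are at most $\gamma/L$ in modulus, and Gershgorin's theorem gives (2).

Conversely, suppose that (2) holds after $E$ removals per level. Then $E\ge1$ by (ii). Take $\Lambda$ from (iii) with $\eta=\frac1{20}$. Since $\delta(\Lambda)>1$, its size $L_1$ exceeds $L$. Let $\mathbf v$ be a unit vector supported in $\Lambda$, and let $S$ be a uniformly random subset of $\Lambda$ of size $L$. As $H-\mathrm{Id}$ has zero diagonal,

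$$\frac{L(L-1)}{L_1(L_1-1)}\,|\langle(H-\mathrm{Id})\mathbf v,\mathbf v\rangle|=|\mathbb E\langle(H-\mathrm{Id})\mathbf v_{|S},\mathbf v_{|S}\rangle|\le\gamma\,\frac L{L_1}.$$

Hence $1<\delta(\Lambda)\le\gamma(L_1-1)/(L-1)$. With $L_1\le C_{1/20}E^{1/3}$ this gives $E\ge c(L/\gamma)^3$. □

## 4 Nonlinear perturbations

Finally we ask whether the restricted isometry of the retained columns yields the contraction property [5, (42)] for the perturbations of [5, Section 3.3]. Let $\kappa$ be real, let the integer translates of $\psi$ be orthonormal, and let

$$\mathcal N(v):=\int_0^1\tilde\Phi(\cdot,\xi)v(\xi)^2\,d\xi$$

with a bounded kernel $\tilde\Phi\ge c_0>0$. For finitely supported real $\mathbf z$, a datum $g\in L_2(\hat\Omega)$ and $\sigma,\lambda>0$, put

$$\mathcal K(\mathbf z):=(\mathcal A+\sigma\mathcal N)\Big(\sum_\mu(D^{-1/2}\mathbf z)_\mu\psi_\mu\Big),\qquad T(\mathbf z)_\mu:=z_\mu-\frac1{2\lambda}\frac{\partial}{\partial z_\mu}\|\mathcal K(\mathbf z)-g\|^2.$$

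Suppose that [5, (42)] holds at a point $\mathbf z^*\ne0$, for a sparsity level of at least $\#\operatorname{supp}\mathbf z^*+1$. With $r=\|\mathbf z^*\|$, every retained index $\mu$ then satisfies

$$|T(\mathbf z^*+t\mathbf e_\mu)_\mu-T(\mathbf z^*)_\mu|\le|t|,\qquad |t|\le r. \tag{23}$$

**Theorem 4.1.** *Under the assumptions of this section, suppose that (23) holds for some finitely supported $\mathbf z^*$, some $r>0$ and one index $\mu=(j,k)$. Then*

$$\sigma r\le C\sqrt\lambda\,(C/N_j)^{2N_j-2},$$

*where $C$ depends only on $\kappa$, $\hat\Omega$, $\psi$ and $c_0$. In particular, for fixed $\sigma,\lambda,r>0$, (23) holds for at most finitely many indices.*

*Proof.* Let $N=N_j$ and $c_i:=(-1)^i\binom{N-1}i$. By (20), $A_j\mathbf c=h^{1/2}\Psi(\kappa hx)(1-e^{\kappa hx})^{N-1}$, so

$$\|A_j\mathbf c\|\le C(C/N)^{N-1}. \tag{24}$$

Let $v:=\sum_\nu(D^{-1/2}\mathbf e_\mu)_\nu\psi_\nu$. Then

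$$1\le|c_k|=|\langle D^{1/2}\mathbf c,D^{-1/2}\mathbf e_\mu\rangle|\le\|A_j\mathbf c\|\,\|v\|.$$

Hence $\|\mathcal N(v)\|\gtrsim\|v\|^2\gtrsim(N/C)^{2N-2}$.

The function $\varphi(t):=\frac12\|\mathcal K(\mathbf z^*+t\mathbf e_\mu)-g\|^2$ is a quartic polynomial. Thus $Q(t):=(\varphi'(t)-\varphi'(0))/t$ is quadratic, with leading coefficient $2\sigma^2\|\mathcal N(v)\|^2$. By (23), $0\le Q\le2\lambda$ on $[-r,r]$. Therefore

$$4r^2\sigma^2\|\mathcal N(v)\|^2=Q(r)+Q(-r)-2Q(0)\le4\lambda,$$

which proves the claim. □

**Remark 4.2.** Estimate (24) holds for all operators (3) and systems (4), and shows that [5, Theorem 3.1] does not apply to them. For an exponent $\eta>0$, the conditions [5, (73), (74)] and Gershgorin's theorem would bound the smallest eigenvalue of $A_j^*A_j$ from below by a multiple of $2^{-\eta j}$ for large $j$. This contradicts (24). For $\eta=0$, condition [5, (73)] fails because $G_{\mu,\mu}\to0$.
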